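# Guaranteed Learning of Latent Tree Models Without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods learn latent tree models under rank conditions, and with no conditions the problem is as hard as learning noisy parities, even on a known tree. We show that a constant amount of noise on the edges makes rank conditions unnecessary. Consider any model with a constant number of hidden states on a given bounded-degree tree with $p$ nodes, with transition probabilities bounded below and observations in an alphabet of size $d$. We learn it from i.i.d. samples to total variation distance $\varepsilon$ in time $(pd/\varepsilon)^{O(\log(p/\varepsilon))}$. The transitions may be singular, the emissions are arbitrary, and the model need not be identifiable. The output is a latent tree model of polynomial size on the same tree. For polynomially large alphabets, the running time is optimal among statistical query algorithms, up to the constant in the exponent. The class contains models that are far apart and agree on all moments of order up to $p^{1/3}$. The proof rests on a structure theorem: once a hierarchy of features explains the dependence inside a subtree, everything that the subtree reveals about the rest of the model has low degree in those features.

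## 1 INTRODUCTION

A latent tree model explains the dependence among observed variables by a Markov chain of hidden states on a tree. Hidden Markov models, phylogenies and hierarchical models of text and images all have this form. Inference in a known model is easy, so the main algorithmic problem is to learn the model from samples.

Huang et al. (2019) give a scalable method based on tensor decompositions. Like the earlier spectral methods, it needs transition matrices of full column rank, and in particular at least as many observed dimensions as hidden states. We ask what can be learned with no rank condition at all. There are four obstacles.

1. **Challenge 1: Computational hardness.** A four-state model on a known path can encode a noisy parity (Mossel and Roch, 2006).
2. **Challenge 2: Uninformative moments.** Singular transitions can hide a state from every small set of observations below it, although all of them together nearly determine it.
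3. **Challenge 3: No forgetting.** A noisy chain forgets its past, so short windows suffice to learn it. A noisy tree can carry information across its whole depth.
4. **Challenge 4: Accumulation of error.** Features learned at one level are inputs to the next. Raising the error to a fixed power less than one at each of $\log p$ levels would destroy the guarantee.

Earlier work meets **challenge 1** by assuming two states (Cryan et al., 2001), by assuming nonsingularity (Mossel and Roch, 2006), or, for chains, by allowing conditional queries (Kakade et al., 2023; Liu and Moitra, 2025). **Challenges 2 and 3** have been overcome for special families whose hidden states can be decoded level by level (Koehler and Mossel, 2022; Ren et al., 2026; Korchinski et al., 2026). There the special structure also takes care of **challenge 4**. To our knowledge, no subexponential algorithm was known for general models with transition probabilities bounded below, even on a given tree. Appendix A gives a fuller comparison.

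**Why noise helps.** Mossel and Roch trace the hardness of learning to matrices that are singular but have rank above one. Our result shows that, on a known tree, such matrices alone cause at most quasi-polynomial hardness. Informally, information survives many noisy edges only if it is stored redundantly. Redundancy is dependence *inside* a subtree, and that can be learned before looking outside it.

**Summary of Contributions**

**Theoretical contributions.** **(1)** We learn every noisy latent tree model on a given tree in quasi-polynomial time (Theorem 7.1). There is no assumption of rank, observability, separation, genericity, homogeneity or depth. **(2)** We prove a structure theorem for the likelihood of a subtree (Theorem 4.4). Features of one fixed accuracy support approximations of *every* accuracy, so errors do not accumulate across levels. **(3)** We show that the logarithmic exponent is necessary for statistical query algorithms (Theorem 7.2), and that moments of low order cannot learn the class (Proposition 7.3).

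**Scope.** The tree is part of the input, and we do not solve the problem for an unknown tree. The learner is improper: its output has more hidden states than the true model. In this class neither the tree nor the parameters are identifiable in general.

## 2 LATENT TREE GRAPHICAL MODEL

Let $\mathcal T$ be a rooted tree with $p\ge2$ nodes, each with at most $\Delta$ children, where $\Delta\ge 2$. Write $\mathrm{pa}(v)$ for the parent of $v$, and $w\preceq v$ if $w$ is $v$ or a descendant of $v$. Each node has a hidden state $h_v\in[k]$ and an observation $x_v\in[d]$, with joint law
$$P(h,x)=\pi_{\rm root}(h_{\rm root})\prod_{v\ne\rm root}A_v(h_{\mathrm{pa}(v)},h_v)\prod_v O_v(h_v,x_v).$$
The stochastic matrices $A_v$ and $O_v$ are unknown and may differ from node to node. A fully hidden node has constant $x_v$, and a fully observed node has $x_v=h_v$. Let $\pi_v$ be the law of $h_v$. We discard states of probability zero.

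**Assumption 2.1 (Noisy Transitions).** There is a known $\alpha\in(0,1/2]$ such that $A_v(a,b)\ge\alpha A_v(a',b)$ for all $v,a,a',b$.

*Remark:* This holds if all transition probabilities are at least $\alpha$. Any model satisfies it, with $\alpha=\eta/k$, once each transition is replaced by a uniform state with probability $\eta\le 1/2$. Nothing is assumed about the emissions $O_v$.

Averaging over the parent's state gives
$$\alpha\,\pi_v(b)\le A_v(a,b)\le\pi_v(b)/\alpha. \tag{1}$$
Hence every event $\mathcal E$ determined by $(x_w)_{w\preceq v}$ satisfies
$$\alpha P(\mathcal E)\le P(\mathcal E\mid h_{\mathrm{pa}(v)}=a)\le P(\mathcal E)/\alpha. \tag{2}$$

**Learning objective.** Given $\mathcal T$ and i.i.d. samples of $x$, output a latent tree model on $\mathcal T$ whose law on $x$ is within total variation (TV) distance $\varepsilon$ of $P$.

## 3 APPROACH OVERVIEW

We do not try to recover the true hidden states. At each node we build a *summary* of the observations below it, computed from the summaries of its children. It should retain whatever helps to predict the remaining observations. Once we have such summaries, we get a model by counting.

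To build a summary we cluster its possible inputs by the conditional law that they induce on the remaining observations. These laws live on an exponentially large space, and two of them may differ only in statistics of very high order. The difficulty is to compare them.

The remaining observations lie on a path of ancestors and in the subtrees hanging from that path. Suppose each of those subtrees already has a summary that explains its own marginal law. Theorem 4.4 then implies that any difference between two conditional laws shows up in a joint marginal of $O(\log(p/\varepsilon))$ summary variables, which we can estimate.

We therefore treat subtrees in order of increasing height. Each is summarized from scratch, and the summaries of smaller subtrees serve only as test statistics.

## 4 STATE LEARNING

**Definition 4.1 (Window).** The window $U(u,t)$ consists of the nodes $w\preceq u$ at distance at most $t$ from $u$. We call $u$ its top. The whole tree is a window.

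When a window $U$ is fixed, children and descendants are taken inside $U$. We write $X_v=(x_w)_{w\preceq v}$, and $\bar X_v$ for the other observations in $U$.

**Definition 4.2 (Summary).** A summary of $U$ is a family of maps $q_v$, $v\in U$, with finite ranges. From the bottom up it defines
$$Y_v=\big(x_v,(F_c)_{c\text{ child of }v}\big),\qquad F_v=q_v(Y_v).$$

**The induced model.** A summary defines the laws
$$Q_v(X_v)=P(F_v)\prod_{w\preceq v}P(Y_w\mid F_w). \tag{3}$$
Put $Q=Q_u$, where $u$ is the top. To sample from $Q$, draw $F_u$ and then draw each $Y_w$ given $F_w$, from the top down. This description shows that, under $Q$:

- each $Y_w$ has the same law as under $P$, and $X_w$ has law $Q_w$;
- $X_w$ is independent of $\bar X_w$ given $F_w$.

Also, $P(X_v)>0$ implies $Q_v(X_v)>0$.

**Lemma 4.3.** Let $\mathrm{loss}(v)=\mathbb E_P\,\mathrm{TV}\big(P(\bar X_v\mid Y_v),P(\bar X_v\mid F_v)\big)$. Then
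$$\mathrm{TV}(P(X_u),Q)\le\sum_{v\in U}\mathrm{loss}(v).$$

The proof is in Appendix B.

**Degree relative to a summary.** A *crown* at $v$ is a set $S$ of nodes $w\preceq v$ that contains the parent of each of its nodes other than $v$. The empty set is a crown. The boundary $\partial S$ consists of the nodes outside $S$ whose parent is in $S$, with $\partial\emptyset=\{v\}$. The *view* of $S$ is
$$W_S=\big((x_w)_{w\in S},(F_c)_{c\in\partial S}\big).$$
It determines $Y_w$ for all $w\in S$. There are at most $2^{\Delta s}$ crowns of size $s$, since a crown is specified by listing, in breadth-first order, which children of each of its nodes it contains.

For $w\preceq v$, let $E_w$ be the operator on $L^2(Q_v)$ that resamples $X_w$ from $Q_w(\cdot\mid F_w)$ and averages. It is the conditional expectation given $F_w$ and the observations outside $X_w$.

These orthogonal projections commute. If $w'\preceq w$, the conditionings are nested and $E_wE_{w'}=E_{w'}E_w=E_w$. If the nodes are incomparable, the operators act on disjoint blocks. Define
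$$\Pi_S=\prod_{w\in S}(I-E_w)\prod_{w\notin S}E_w .$$
This product vanishes unless $S$ is a crown. So the $\Pi_S$, over crowns $S$, are mutually orthogonal projections that sum to $I$. The second factor is $E^S:=\prod_{c\in\partial S}E_c=\mathbb E_{Q_v}[\,\cdot\mid W_S]$. Hence
$$\Pi_S=\Pi_SE^S,\qquad\|\Pi_S\,g\|_1\le2^{|S|}\|E^Sg\|_1. \tag{4}$$
We regard $|S|$ as a degree. Throughout, $\beta=\alpha^2/2$ and $B=11/\alpha$.

**Theorem 4.4 (Structure of Subtree Likelihoods).** There is $c_1\ge1$, bounded by a polynomial in $\Delta/\alpha$, with the following property. Let $U$ be a window of height at most $D$, where $D\ge1$, whose top $u$ is not the root of $\mathcal T$. Suppose a summary of $U$ satisfies
$$\mathrm{TV}(P(X_u),Q)\le\delta:=e^{-c_1D}. \tag{5}$$
Then for every state $a$, the function $\lambda_u(a)=P(X_u\mid h_{\mathrm{pa}(u)}=a)/Q(X_u)$ satisfies
$$\sum_Se^{2\beta|S|}\,\|\Pi_S\lambda_u(a)\|_{L^2(Q)}^2\le B^2 .$$

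*Remark:* The hypothesis concerns only the observations inside the window, whereas the conclusion concerns a hidden state outside it. The part of $\lambda_u(a)$ of degree above $L$ has norm at most $Be^{-\beta L}$ for every $L$, even when this is far below $\delta$. The constants do not depend on $k$, on $d$, or on the size of the summary.

The proof is in Appendix C. We call a summary *good* if it satisfies (5).

**Definition 4.5 (Context).** A context of a non-root node $v$ consists of:

- the set $R$ of its $j$ nearest strict ancestors, for some $1\le j\le D$;
- a *side window* $U(w,t_w)$ with $t_w\le D$, equipped with a summary, for each node $w\notin R\cup\{v\}$ whose parent is in $R$.

Let $r\le\Delta D$ be the number of side windows, and let $Z$ collect all observations in the context. An *$L$-view* is a tuple $W=(x_R,W_{S_1},\dots,W_{S_r})$, where $S_i$ is a crown at the top of the $i$th side window and $\sum_i|S_i|\le L$. The *full context* has $j=\min(D,\mathrm{depth}(v))$ and all $t_w=D$.

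For events $y,y'$ of positive probability, determined by the observations at nodes $w\preceq v$, define
$$\rho(y,y')=\max_{L\text{-views }W}\mathrm{TV}\big(P(W\mid y),P(W\mid y')\big),\qquad\Gamma=2^{\Delta D+(\Delta+1)L+1}.$$

**Lemma 4.6 (Local Witnesses).**

(a) If all side windows have good summaries, then
$$\mathrm{TV}\big(P(Z\mid y),P(Z\mid y')\big)\le\Gamma\rho(y,y')+B^{\Delta D}e^{-\beta L}.$$

(b) Take the full context, and let $\bar X_v$ refer to the whole tree. Then
$$\mathrm{TV}\big(P(\bar X_v\mid y),P(\bar X_v\mid y')\big)\le\mathrm{TV}\big(P(Z\mid y),P(Z\mid y')\big)+2p(1-\alpha^2)^D .$$

The proof is in Appendix D.

## 5 PARAMETER ESTIMATION

Suppose we have a summary of the whole tree with $F_{\rm root}$ constant. Then $Q$ is itself a latent tree model on $\mathcal T$. Its hidden state at $v$ is $Y_v$, and it emits the first coordinate of that state. A child $c$ draws its state from $P(Y_c\mid F_c)$, where $F_c$ is read from $Y_v$.

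Every $Y_v$ is a function of the data, so the parameters can be estimated by counting. Given nonnegative estimates $\hat P(Y_v=y)$, normalize them within each class $q_v^{-1}(f)$. If all estimates in a class vanish, use the uniform law on it. Call the resulting model $\hat Q$.

**Lemma 5.1.** $\mathrm{TV}(Q,\hat Q)\le\sum_v\sum_y|P(Y_v=y)-\hat P(Y_v=y)|$.

The proof is in Appendix B.

## 6 INTEGRATED STATE AND PARAMETER ESTIMATION

We fix the following parameters, in this order:
$$D=\Big\lceil\frac{\log(8p^2/\varepsilon)}{\alpha^2}\Big\rceil,\qquad\delta=e^{-c_1D},\qquad L=\Big\lceil\frac{\log(2pB^{\Delta D}/\delta)}{\beta}\Big\rceil,\qquad\tau=\frac{\delta}{18p\Gamma},$$
$$K=\lceil k/\tau\rceil^k+1,\qquad M=dK^\Delta,\qquad\xi=\tau^2/M^{D+L+1}.$$
Each $F_v$ will take at most $K$ values. Then $Y_v$ takes at most $M$ values. An $L$-view has at most $D+L$ observations and $\Delta(D+L)$ summary variables, so it takes at most $M^{D+L}$ values.

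### 6.1 Clustering at One Node

**Procedure 1: Context Clustering.** *Input:* a node $v$, the variable $Y_v$, and a context of $v$. *Output:* the map $q_v$.

1. From fresh samples, estimate to within $\xi$ all probabilities $P(Y_v=y)$ and $P(Y_v=y,W=w)$, for all $L$-views $W$.
2. Call $y$ *heavy* if $\hat P(y)\ge2\tau/M$. For heavy $y,y'$ compute
$$\hat\rho(y,y')=\max_W\frac12\sum_w\Big|\frac{\hat P(y,w)}{\hat P(y)}-\frac{\hat P(y',w)}{\hat P(y')}\Big|.$$
3. Greedily choose a maximal set of heavy *centers* with pairwise $\hat\rho>2\tau$. Abort if there are $K$ or more.
4. Let $q_v$ send each heavy $y$ to a center within $\hat\rho$-distance $2\tau$, and all other values to one extra symbol.

**Lemma 6.1.** If the estimates are accurate to $\xi$, then Procedure 1 does not abort. The values that are not heavy have total probability at most $3\tau$. Heavy values with $q_v(y)=q_v(y')$ satisfy $\rho(y,y')\le6\tau$.

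### 6.2 Growing the Windows

**Procedure 2: Learning the Model.**

1. For $t=0,1,\dots,D$ and each node $u$, build a new summary of $U(u,t)$:
   - Visit its nodes $v\ne u$ from the bottom up, and obtain $q_v$ from Procedure 1.
   - In that call, let $R$ consist of the strict ancestors of $v$ up to $u$. Use the side windows $U(w,t-\mathrm{dist}(u,w))$, with their summaries from earlier rounds.
   - Let $q_u$ be constant.
2. Build a summary of the whole tree. Visit the non-root nodes from the bottom up, and call Procedure 1 with the full context, using the summaries from round $D$. Let $q_{\rm root}$ be constant.
3. From fresh samples, estimate each $P(Y_v=y)$ for this last summary to within $\xi$. Output $\hat Q$.

## 7 THEORETICAL GUARANTEES

**Correctness of the algorithm.** Our main result is the following.

**Theorem 7.1 (Learning Without Rank Conditions).** There is $c$, bounded by a polynomial in $\Delta/\alpha$, such that the following holds for every model satisfying Assumption 2.1 and all $\varepsilon,\gamma\in(0,1/2)$. With probability at least $1-\gamma$, Procedure 2 outputs a latent tree model $\hat Q$ on $\mathcal T$ with
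$$\mathrm{TV}(P(x),\hat Q(x))\le\varepsilon .$$
It has at most $d(kp/\varepsilon)^{ck}$ states per node. The number of samples and the running time are at most
$$\big(d\,(kp/\varepsilon)^k\big)^{c\log(p/\varepsilon)}\log(1/\gamma).$$

Lemma 6.1 and the theorem are proved in Appendix E.

*Remark:* For constant $k,\Delta,\alpha$, the time is $(pd/\varepsilon)^{O(\log(p/\varepsilon))}$ and the output has polynomial size. Sampling and exact inference in $\hat Q$ then take polynomial time. If one observation is a class label, prediction with $\hat Q$ is within $2\varepsilon$ of the Bayes risk. Learning remains quasi-polynomial when $k$, $\Delta$ and $1/\alpha$ are polylogarithmic.

**Computational complexity.** A statistical query of tolerance $\xi$ returns the mean of a chosen function $\varphi(x)\in[-1,1]$ to within $\xi$ (Kearns, 1998). Procedure 2 uses the data only through such queries.

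**Theorem 7.2 (Lower Bounds).** Let $k=4$ and $\alpha=1/3$, and let $\mathcal T$ be a path.

(a) Let $d\ge4$ be a power of two and let $p$ be large. Suppose an algorithm makes $q$ statistical queries of tolerance $\xi$ and learns every such model to TV distance $1/3$ with probability at least $1/2$. Then $q/\xi^2\ge d^{\Omega(\log p)}$.

(b) A learner running in time $\mathrm{poly}(p,d,1/\varepsilon)$ would solve parity with noise rate $1/4$ on $n$ bits in time $2^{O(\sqrt n)}$.

So for $d=p^{\Theta(1)}$ and constant $\varepsilon\le 1/3$, the statistical query complexity is $p^{\Theta(\log p)}$. For comparison with (b), the best known algorithm for noisy parity takes time $2^{O(n/\log n)}$ (Blum et al., 2003).

**Limits of the method of moments.** The use of learned features cannot be replaced by low-order statistics of the raw data.

**Proposition 7.3.** There are constants $k,d,\Delta,\alpha$ such that, for infinitely many $p$, two models on the same tree satisfy Assumption 2.1, agree on all marginals of at most $p^{1/3}$ observations, and have TV distance at least $0.9$.

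Both results are proved in Appendix F.

**Open questions.** We do not know whether polynomial time is possible for constant $d$, or whether quasi-polynomial time is possible when the tree is unknown.

# Appendix

## A RELATED WORKS

**Spectral and distance methods.** The work of Chang (1996), Mossel and Roch (2006), Choi et al. (2011), Anandkumar et al. (2011), Hsu et al. (2012) and Huang et al. (2019) relies on determinants or singular values being bounded away from zero. Several of these methods also recover the tree, and run in polynomial time. Methods for a known tree, such as Parikh et al. (2011) and the sketching step of Tang et al. (2022), need chosen marginals or sketches to be well conditioned. Two-state models need no rank condition (Cryan et al., 2001; Kandiros et al., 2023). There a singular matrix has rank one and simply disconnects the tree.

**Chains.** Overcomplete hidden Markov models have been treated under structural or smoothing assumptions (Sharan et al., 2017; Bhaskara et al., 2019). Sharan et al. (2018) study prediction from short windows, and use parity-type constraints to prove lower bounds for large alphabets. On a path, Theorem 7.1 follows from classical forgetting. Proposition 7.3 shows why that argument does not extend to trees.

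**Hierarchical generative models.** Level-by-level algorithms are analyzed by Mossel (2016), Malach and Shalev-Shwartz (2018), Ren et al. (2026) and Korchinski et al. (2026), for specific channels or under unambiguity and separation conditions. Koehler and Mossel (2022) treat a single singular channel with second eigenvalue zero on trees of large degree, and recover an unknown tree in that case. For general hidden Markov trees, polynomially many samples suffice if computation is ignored; see Wu and Cai (2026) for a recent result of this type.

**Borrowed ideas.** Clustering symbols by the laws of their contexts is classical (Pereira et al., 1993), and Korchinski et al. (2026) iterate it across levels. The projections $\Pi_S$ form a nested Efron–Stein decomposition, and the operator in Appendix C is an inverse noise operator (see O'Donnell, 2014). Theorem 7.2 combines the parity construction of Mossel and Roch (2006) with the argument of Blum et al. (1994). Proposition 7.3 adapts the secret-sharing examples of Mossel and Peres (2003) and the low-degree bound of Koehler and Mossel (2022). Theorems 4.4 and 7.1 are the new contributions.

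## B ERROR OF THE INDUCED MODEL

We use the standard hybrid inequality. If $P$ and $P'$ are laws of a sequence $(Z_i)$, specified by their conditional kernels, then coupling one step at a time gives
$$\mathrm{TV}(P,P')\le\sum_i\mathbb E_P\,\mathrm{TV}\big(P(Z_i\mid Z_{<i}),P'(Z_i\mid Z_{<i})\big). \tag{6}$$

**Proof of Lemma 4.3.** Reveal $F_u$ and then the variables $Y_v$, parents first. Together they determine $X_u$. Let $H_v$ be what is revealed before $Y_v$. By (6),
$$\mathrm{TV}(P(X_u),Q)\le\sum_v\mathbb E_P\,\mathrm{TV}\big(P(Y_v\mid H_v),P(Y_v\mid F_v)\big).$$
The history $H_v$ determines $F_v$, and it is a function of $(F_v,\bar X_v)$. By convexity, the term for $v$ is at most
$$\mathbb E_P\,\mathrm{TV}\big(P(Y_v\mid F_v,\bar X_v),P(Y_v\mid F_v)\big)=\tfrac12\sum_{y,z}\big|P(y,z)-P(y)P(z\mid F_v=q_v(y))\big|,$$
where $y$ and $z$ range over the values of $Y_v$ and $\bar X_v$. This equals $\mathrm{loss}(v)$. ∎

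**Proof of Lemma 5.1.** Apply (6) to $Q$ and $\hat Q$. Under $Q$ the variable $F_v$ has law $P(F_v)$, so node $v$ contributes $\sum_fP(f)\,\mathrm{TV}(P(\cdot\mid f),\hat P(\cdot\mid f))$. Fix $f$, let the sums below run over $y\in q_v^{-1}(f)$, and put $\hat P(f)=\sum_y\hat P(y)$. Then
$$P(f)\sum_y|P(y\mid f)-\hat P(y\mid f)|\le\sum_y|P(y)-\hat P(y)|+|\hat P(f)-P(f)|\le2\sum_y|P(y)-\hat P(y)|.$$
Halve this and sum over $f$ and $v$. ∎

## C PROOF OF THEOREM 4.4

We multiply the degree-$s$ part of each likelihood by $e^{ts}$, and show that the result has bounded norm. Two facts support each other in an induction. The noise on an edge absorbs the amplification, so the amplified likelihood stays almost nonnegative as long as its total mass is near one. The mass stays near one because (5) controls its low-degree part, while a slightly larger $t$ controls its high-degree part.

Norms of functions of $X_v$ are taken in $L^2(Q_v)$, and pointwise statements hold on the support of $Q_v$. Write $z_-=\max(-z,0)$. The index $c$ runs over the children of $v$. Set
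$$G=(B/\alpha^2)^\Delta,\qquad\theta=\frac{\alpha^2}{2(D+1)},\qquad L_0=\Big\lceil\frac1\theta\log\frac{e(\Delta+2)G}{\alpha}\Big\rceil .$$
Since $L_0\le\mathrm{poly}(\Delta/\alpha)\,D$, we can choose $c_1=\mathrm{poly}(\Delta/\alpha)$ so that
$$4\,(2/\alpha^2)^{\Delta L_0}\,\delta\le e^{-2L_0}. \tag{7}$$

**Step 1: The likelihood recursion.** For $v\in U$ define
$$\lambda_v(a)=\frac{P(X_v\mid h_{\mathrm{pa}(v)}=a)}{Q_v(X_v)},\qquad\mu_v(b)=\frac{P(X_v\mid h_v=b)}{Q_v(X_v)},\qquad\zeta_v=\frac{P(X_v)}{Q_v(X_v)} .$$
Then $\lambda_v=A_v\mu_v$ and $\zeta_v=\langle\pi_v,\mu_v\rangle$. By (3), $Q_v(X_v)=P(Y_v)\prod_c\big(Q_c(X_c)/P(F_c)\big)$. Therefore
$$\mu_v(b)=\omega(b)\prod_c\lambda_c(b),\qquad\omega(b)=\frac{O_v(b,x_v)\prod_cP(F_c)}{P(Y_v)} .$$
The weight $\omega$ is nonnegative and depends only on $Y_v$. By (2),
$$P(Y_v)\ge\alpha^\Delta P(x_v)\prod_cP(F_c),\qquad\text{so}\qquad\langle\pi_v,\omega\rangle\le\alpha^{-\Delta}. \tag{8}$$
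Under $Q_v$, the tuple $(X_c)_c$ has density $P((F_c)_c)/\prod_cP(F_c)$ with respect to $\bigotimes_cQ_c$. By (2) this density is at most $\alpha^{-\Delta}$. So any functions $g_c(X_c)$ satisfy
$$\Big\|\prod_cg_c\Big\|\le\alpha^{-\Delta}\prod_c\|g_c\|. \tag{9}$$

**Step 2: The low-degree part of the mass is small.** We claim that every $v\in U$ satisfies
$$\Pi_\emptyset\zeta_v=1,\qquad\sum_{1\le|S|\le L_0}\|\Pi_S\zeta_v\|^2\le e^{-2L_0}. \tag{10}$$
We have $E^S\zeta_v=P(W_S)/Q_v(W_S)$. For $S=\emptyset$ this equals one.

Let $S\ne\emptyset$, and put $J=\prod_{w\in S}P(x_w)\prod_{w\in\partial S}P(F_w)$. At most $\Delta|S|$ edges join a node of $S$ to a child. Applying the upper bound in (1) to each of them gives $P(W_S)\le\alpha^{-\Delta|S|}J$. By (8) and telescoping,
$$Q_v(W_S)=P(F_v)\prod_{w\in S}\frac{P(Y_w)}{P(F_w)}\ge\alpha^{\Delta|S|}J .$$
Thus $|E^S\zeta_v-1|\le\alpha^{-2\Delta|S|}$ pointwise. Since $Q_v$ is a marginal of $Q$, (5) gives $\|E^S\zeta_v-1\|_1\le2\delta$. As $\Pi_S$ annihilates constants, (4) yields
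$$\|\Pi_S\zeta_v\|^2\le\|E^S\zeta_v-1\|^2\le2\delta\,\alpha^{-2\Delta|S|}.$$
There are at most $2^{\Delta L_0+1}$ crowns of size at most $L_0$, so (7) gives (10).

**Step 3: Amplification.** For $0\le t\le\alpha^2$, let $N_w=E_w+e^t(I-E_w)$ and define
$$\lambda_v^t=\Big(\prod_{w\preceq v}N_w\Big)\lambda_v=\sum_Se^{t|S|}\Pi_S\lambda_v .$$
For $w\preceq c$, the operator $E_w$ resamples only part of $X_c$, and it preserves $F_c$ and hence $Y_v$. So it acts only on the factor $\lambda_c$ of $\mu_v$, and
$$\mu_v^t(b):=\Big(\prod_{w\preceq v,\,w\ne v}N_w\Big)\mu_v(b)=\omega(b)\prod_c\lambda_c^t(b).$$
Next, $E_vN_w=E_v$ for all $w\preceq v$. Applying $N_v=e^tI-(e^t-1)E_v$ therefore gives
$$\lambda_v^t=e^tA_v\mu_v^t-(e^t-1)f, \tag{11}$$
where, by (2),
$$f(a)=E_v\lambda_v(a)=\frac{P(F_v\mid h_{\mathrm{pa}(v)}=a)}{P(F_v)}\in[0,1/\alpha].$$

We track the size and negative part of $\lambda_v^t$, and the mass and negative mass of $\mu_v^t$:
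$$s_v^t=\max_a|\lambda_v^t(a)|,\qquad n_v^t=\max_a\big(\lambda_v^t(a)\big)_-,\qquad m^t=\langle\pi_v,\mu_v^t\rangle,\qquad g^t=\langle\pi_v,(\mu_v^t)_-\rangle .$$
Every nonempty crown contains $v$, so
$$m^t=1+\sum_{S\ne\emptyset}e^{t(|S|-1)}\Pi_S\zeta_v. \tag{12}$$
A negative product has a negative factor. Together with (8), this gives
$$|m^t|\le\alpha^{-\Delta}\prod_cs_c^t,\qquad g^t\le\alpha^{-\Delta}\sum_cn_c^t\prod_{c'\ne c}s_{c'}^t. \tag{13}$$

By (1), for every $a$,
$$(A_v\mu_v^t)(a)\ge\alpha m^t-g^t/\alpha,\qquad|(A_v\mu_v^t)(a)|\le(m^t+2g^t)/\alpha .$$
Since $t\le\alpha^2$, we also have $0\le(e^t-1)f(a)\le e^tt/\alpha\le e^t\alpha$. So (11) gives $\lambda_v^t(a)\ge e^t\big(\alpha(m^t-1)-g^t/\alpha\big)$, and we obtain
$$n_v^t\le\frac e\alpha\big(|m^t-1|+g^t\big),\qquad s_v^t\le\frac e\alpha\big(2+|m^t-1|+2g^t\big). \tag{14}$$

**Step 4: Induction on height.** Let $t_j=\alpha^2-(j+1)\theta$ for $-1\le j\le D$, so that $t_D=\beta$. We claim that if the subtree of $v$ in $U$ has height at most $j$, then
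$$\|s_v^t\|\le B,\qquad\|n_v^t\|\le e^{-L_0(t_j-t)}\qquad\text{for all }0\le t\le t_j. \tag{15}$$
For $j=-1$ there is nothing to prove. Assume the claim for $j-1$, and let $v$ have height at most $j$. The hypothesis then applies to every child of $v$.

Fix $0\le t\le t_j$ and put $\kappa=e^{-L_0(t_{j-1}-t)}$. By (9), (13) and the hypothesis,
$$\|m^{t_{j-1}}\|\le G,\qquad\|g^t\|\le\Delta G\kappa .$$
Split the orthogonal sum in (12) at degree $L_0$.

- By (10), the terms with $1\le|S|\le L_0$ have total norm at most $e^{tL_0-L_0}\le\kappa$.
- If $|S|>L_0$, then $e^{t(|S|-1)}\le\kappa\,e^{t_{j-1}(|S|-1)}$. So these terms have total norm at most $\kappa\|m^{t_{j-1}}\|\le G\kappa$.

Hence $\|m^t-1\|\le2G\kappa$. Since $\kappa=e^{-L_0\theta}e^{-L_0(t_j-t)}$, the choice of $L_0$ gives
$$\|m^t-1\|+\|g^t\|\le(\Delta+2)G\kappa\le\frac\alpha e\,e^{-L_0(t_j-t)}\le1 .$$
Now (14) gives $\|n_v^t\|\le e^{-L_0(t_j-t)}$ and $\|s_v^t\|\le4e/\alpha\le B$. This proves (15).

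Finally take $v=u$, $j=D$ and $t=\beta$. Then
$$\sum_Se^{2\beta|S|}\|\Pi_S\lambda_u(a)\|^2=\|\lambda_u^\beta(a)\|^2\le B^2 .\qquad∎$$

## D PROOF OF LEMMA 4.6

**(a)** Let $w_1,\dots,w_r$ be the tops of the side windows. Let $Q_i$ be their induced models and $\lambda_i$ their likelihoods from Theorem 4.4. Given $h_R$, the observations $x_R$, the side windows and the subtree of $v$ are mutually independent.

Take as reference measure the product of counting measure on $x_R$ with $\bigotimes_iQ_i$. The signed measure $P(Z\mid y)-P(Z\mid y')$ has density
$$g=\sum_{h_R}\big(P(h_R\mid y)-P(h_R\mid y')\big)\,P(x_R\mid h_R)\prod_{i=1}^r\lambda_i(h_{\mathrm{pa}(w_i)}).$$
For a tuple of crowns $\mathbf S=(S_i)$, put $|\mathbf S|=\sum_i|S_i|$, $\Pi_{\mathbf S}=\bigotimes_i\Pi_{S_i}$ and $E^{\mathbf S}=\bigotimes_iE^{S_i}$. Let $\Pi_{>L}=\sum_{|\mathbf S|>L}\Pi_{\mathbf S}$.

For fixed $h_R$, Theorem 4.4 gives
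$$\sum_{\mathbf S}e^{2\beta|\mathbf S|}\Big\|\Pi_{\mathbf S}\prod_i\lambda_i\Big\|^2\le B^{2r}.$$
So $\Pi_{>L}\prod_i\lambda_i$ has norm at most $B^re^{-\beta L}$ in $L^2(\bigotimes_iQ_i)$, and hence in $L^1$. Summing over $h_R$ and $x_R$,
$$\|\Pi_{>L}\,g\|_1\le2B^{\Delta D}e^{-\beta L}.$$

If $|\mathbf S|\le L$ and $W$ is the corresponding $L$-view, then (4), applied in each factor, gives
$$\|\Pi_{\mathbf S}\,g\|_1\le2^L\|E^{\mathbf S}g\|_1=2^{L+1}\,\mathrm{TV}\big(P(W\mid y),P(W\mid y')\big).$$
There are at most $2^{r+\Delta L+1}$ such tuples: specify which crowns are nonempty, and then encode them in breadth-first order. Adding the bounds and halving proves (a).

**(b)** Condition on the values $z$ of any set of observations outside the subtree of $v$. The hidden states then form a Markov field on $\mathcal T$ with nonnegative node potentials. By (1), the edge potentials $\psi_w(a,b)=A_w(a,b)/\pi_w(b)$ lie in $[\alpha,1/\alpha]$.

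Along any path, in either direction, the states form a Markov chain. Each transition has the form
$$\frac{\psi(a,b)\,\nu(b)}{\sum_{b'}\psi(a,b')\,\nu(b')}\ \ge\ \alpha^2\nu(b),$$
where $\psi$ is an edge potential or its transpose, and $\nu$ is a probability vector that does not depend on $a$. So each step contracts TV distance by a factor $1-\alpha^2$.

Let $x_w$ be a further observation outside both the subtree of $v$ and the full context. Then $\mathrm{dist}(v,w)>D$, so the laws $P(x_w\mid z,h_v=a)$ are pairwise within $(1-\alpha^2)^D$. Both $P(x_w\mid z,y)$ and $P(x_w\mid z)$ are mixtures of these laws, so they are within the same distance.

Reveal $Z$ first, and then the other observations of $\bar X_v$ one at a time. By (6), $P(\bar X_v\mid y)$ is within $p(1-\alpha^2)^D$ of $P(Z\mid y)P(\bar X_v\mid Z)$. The same holds for $y'$, and the triangle inequality proves (b). ∎

## E PROOF OF THEOREM 7.1

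**Proof of Lemma 6.1.** We have $\xi\le\tau/M$. So heavy values have positive probability, and every other value has probability at most $3\tau/M$. For heavy $y$ and any $L$-view,
$$\sum_w\Big|\frac{\hat P(y,w)}{\hat P(y)}-P(w\mid y)\Big|\le\frac{(M^{D+L}+1)\,\xi}{\hat P(y)}\le\tau .$$
Hence $|\hat\rho-\rho|\le\tau$ on heavy pairs. Each heavy value is within $\rho$-distance $3\tau$ of its center, which gives the bound $6\tau$.

Distinct centers satisfy $\rho>\tau$. The context is independent of $Y_v$ given $h_v$, so
$$\rho(y,y')\le\mathrm{TV}\big(P(h_v\mid y),P(h_v\mid y')\big).$$
Divide $[0,1]^k$ into $\lceil k/\tau\rceil^k$ cubes of side at most $\tau/k$. Two posteriors in one cube are within TV distance $\tau/2$, so each cube holds at most one center. There are therefore at most $K-1$ centers. ∎

**Correctness.** Suppose that all estimates are accurate to $\xi$. We show by induction on $t$ that every summary built in step 1 of Procedure 2 is good.

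The top of $U(u,t)$ has loss zero, because $\bar X_u$ is empty. This settles $t=0$. For any other node $v$, the observations $Z$ in its context are exactly $\bar X_v$. The side windows come from earlier rounds, so their summaries are good.

For heavy $y$, the law $P(\bar X_v\mid F_v=q_v(y))$ is a mixture of the laws $P(\bar X_v\mid y')$ over heavy $y'$ in the same class. By convexity and Lemmas 6.1 and 4.6(a),
$$\mathrm{loss}(v)\le3\tau+6\tau\Gamma+B^{\Delta D}e^{-\beta L}\le\delta/p .$$
By Lemma 4.3 the new summary is good. The bound $\delta$ is the same in every round.

In step 2 the same argument applies, with the extra term from Lemma 4.6(b). Thus
$$\mathrm{TV}(P(x),Q)\le\delta+2p^2(1-\alpha^2)^D\le\varepsilon/4+\varepsilon/4 .$$
Lemma 5.1 gives $\mathrm{TV}(Q,\hat Q)\le pM\xi\le\varepsilon/2$. Hence $\mathrm{TV}(P(x),\hat Q(x))\le\varepsilon$.

**Sample and computational complexity.** Let $c'$ denote a polynomial in $\Delta/\alpha$, which may change between occurrences. Each of $D$, $L$, $\log\Gamma$ and $\log(1/\tau)$ is at most $c'\log(p/\varepsilon)$. So the number of states per node is at most $M\le d(kp/\varepsilon)^{c'k}$.

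There are at most $p^2(D+2)$ calls to Procedure 1, and each estimates at most $2\Gamma M^{D+L+1}$ probabilities. Step 3 estimates at most $pM$ more. Each call uses fresh samples, so its events are fixed given the earlier calls. By Hoeffding's inequality and a union bound, $M^{O(D+L)}\log(1/\gamma)$ samples make all estimates accurate with probability at least $1-\gamma$.

Summaries are stored as lookup tables. Processing one sample takes time $M^{O(D+L)}$, and so does the clustering. Substituting the bounds on $M$, $D$ and $L$ completes the proof. ∎

## F LOWER BOUNDS

### F.1 Proof of Theorem 7.2

Identify $[d]$ with $\mathbb F_2^{\log_2d}$. For a secret $s=(s_1,\dots,s_m)$ with all $s_i\ne0$, let $\chi_i(x_i)=(-1)^{\langle s_i,x_i\rangle}$ and $\chi_s=\prod_i\chi_i$.

A *block* is a path of $m$ nodes with states $(\sigma_i,b_i)\in\{\pm1\}^2$. Node $i$ emits a uniform $x_i$ with $\chi_i(x_i)=b_i$. The noiseless transitions are:

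- $b_1$ is uniform and $\sigma_1=b_1$, independently of any earlier node;
- for $1<i<m$, $b_i$ is uniform and $\sigma_i=\sigma_{i-1}b_i$;
- $b_m=\sigma_{m-1}$, and $\sigma_m$ is uniform.

Each transition into nodes $2,\dots,m$ is replaced by a uniform state with probability $1/2$. The entries of these matrices are $1/8$ or $3/8$, so Assumption 2.1 holds with $\alpha=1/3$.

If no transition is replaced, then $(b_i)$ is uniform subject to $\prod_ib_i=1$. Otherwise it is uniform. So a block has density $1+\vartheta\chi_s$ with respect to the uniform law, where $\vartheta=2^{1-m}$.

**(a)** Let $P_s$ consist of $r=32/\vartheta^2$ independent blocks with the same secret. Take the largest $m$ with $mr\le p$, so that $m=\Theta(\log p)$. Pad the path with nodes that emit a constant.

Consider the event that the average of $\chi_s$ over the blocks exceeds $\vartheta/2$. By Chebyshev's inequality, it has probability at least $7/8$ under $P_s$, and at most $1/8$ under $P_{s'}$ for $s'\ne s$. So no hypothesis is within $1/3$ of two different $P_s$.

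Let $P_0$ be the law with uniform blocks, and $g_s=dP_s/dP_0-1$. These functions are orthogonal in $L^2(P_0)$, and $\|g_s\|^2\le(1+\vartheta^2)^r\le e^{32}$. By Bessel's inequality, for each query $\varphi$ at most $e^{32}/\xi^2$ secrets satisfy $|\mathbb E_{P_s}\varphi-\mathbb E_{P_0}\varphi|>\xi$.

Let the oracle answer $\mathbb E_{P_0}\varphi$ whenever this is allowed. For each fixing of the algorithm's randomness, all but $qe^{32}/\xi^2$ secrets lead to the same output. Success probability $1/2$ therefore requires
$$qe^{32}/\xi^2+1\ge(d-1)^m/2 .$$

**(b)** By padding, assume $n=m^2$. Split each parity example into $m$ words of $m$ bits, and treat its label as observation $m+1$. Replace the label by a fair coin with probability $1-2^{1-m}$. This lowers its correlation with the parity to $2^{-m}$.

The resulting law is that of one block with $m+1$ nodes and $d=2^m$, in which the last node emits $b_{m+1}$. A node with $s_i=0$ emits a uniform word and has the noiseless rule $\sigma_i=\sigma_{i-1}$, where $\sigma_0=1$.

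Run the learner with $\varepsilon=2^{-m}/10$, which takes time $2^{O(m)}$. Let $\hat\chi(x)$ be the more likely label under its output. The true probabilities of the two labels at $x$ differ by $2^{-m-n}$, so $\hat\chi\ne\chi_s$ on at most a fifth of the inputs. For uniform $x$, the product $\hat\chi(x)\hat\chi(x+e_j)$ then equals $\chi_s(e_j)$ with probability at least $3/5$. Majority votes recover the secret. ∎

### F.2 Proof of Proposition 7.3

Take a complete $6$-ary tree of height $H$ with states $(\sigma,b)\in\mathbb F_7^2$. Child $j\in\{1,\dots,6\}$ of a node in state $(\sigma,b)$ receives $(\sigma+jb,b')$ with $b'$ uniform. With probability $\eta=1/100$ it receives a uniform state instead. Leaves emit their $\sigma$, and other nodes emit a constant.

Join two copies of this tree under a new root that holds a uniform $\sigma$. In model $i\in\{0,1\}$, the two tops receive first coordinates $\sigma$ and $\sigma+i$, with uniform second coordinates and the same noise. All transition probabilities are at least $\eta/49$.

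**The marginals agree.** We claim that the law of fewer than $2^\ell$ leaves below a node of height $\ell$ does not depend on that node's $\sigma$. This is trivial for $\ell=0$. For $\ell\ge1$, at most one child has $2^{\ell-1}$ or more of the chosen leaves below it. By induction, the values passed to the other children do not matter. The value passed to any single child is uniform, whatever $\sigma$ is. This proves the claim.

So the two models agree on all sets of fewer than $2^H$ leaves. Since $p=\Theta(6^H)$, we have $2^H>p^{1/3}$ for large $H$.

**The models are far apart.** Decode $\sigma$ recursively, by fitting a line that agrees with at least four of the six decoded child values. Distinct lines agree in at most one place, so this succeeds whenever at most two of the values are wrong. The worst-case error $e_\ell$ at height $\ell$ thus satisfies
$$e_0=0,\qquad e_{\ell+1}\le20(e_\ell+\eta)^3 .$$
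Hence $e_\ell\le1/100$ for all $\ell$. In model $i$, the decoded values at the two tops differ by $i$ with probability at least $0.96$. The TV distance is therefore at least $0.92$. ∎
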